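# The Limits of Confidence Amplification in Generalized Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that succeeds only some of the time can usually be made reliable by repeating it and keeping the best run. This fails for a $Z$-learner, whose mistakes of different types are jointly constrained by an unknown set $Z$, because the successful runs cannot be recognized. Bressan et al. (NeurIPS 2026) showed that binary $Z$-learners can still be amplified when their failure probability is below $1/3$, and asked whether this limit is inherent. We answer their question for every number $k$ of labels: amplification is possible if and only if the failure probability is below $1/k$. In particular, the binary threshold is $1/2$. We then prove that there is a second sharp threshold, at $(1+o(1))/k^2$. Below it, polynomially many calls to the learner suffice. Between the two thresholds, $2^{\Theta(k)}$ calls are necessary and sufficient. The exponential lower bound holds against arbitrary black-box algorithms with unlimited data, even when $Z$ is a halfspace.

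## 1 Introduction

A learning guarantee has two parameters, accuracy and confidence. Improving accuracy is the subject of boosting, while improving confidence is normally routine. One runs the learner $O(\log(1/\delta))$ times and selects a hypothesis by validation. Any constant success probability suffices, whatever the number of labels.

Validation, however, requires knowing what a good hypothesis is. Suppose a diagnostic learner was designed to respect some trade-off between different misdiagnoses, and its user is not told which one. Two runs may return hypotheses with incomparable errors, and the user cannot tell which of them meets the specification.

Bressan et al. [1] formalize such guarantees through *$Z$-learners*, whose false-positive and false-negative errors are dominated by some point of a set $Z$. They show that a learner with failure probability $\delta_0<1/3$ can be converted, without knowledge of $Z$, into a high-confidence $\operatorname{conv}(Z)$-learner. The constant comes from the planar centerpoint theorem, and they leave open whether it reflects the problem or the method. We therefore ask:

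<p align="center"><i>How unreliable can a learner with an unknown guarantee be, and what does it cost to make it reliable?</i></p>

Our first result identifies the exact threshold. With $k$ labels there are $k(k-1)$ types of mistakes, so the argument of [1] extends to $\delta_0<1/(k^2-k+1)$. We show that the true threshold is $1/k$. The algorithm attaining it uses accuracy boosting as a subroutine, even though the guarantee itself need not be boostable.

Our second result shows that this improvement has an exponential price. As soon as $\delta_0$ exceeds $1/k^2$ by a constant factor, every amplifier needs $2^{\Omega(k)}$ calls. Thus the centerpoint method is far from the best possible, yet its threshold is asymptotically optimal, including the leading constant, among methods that make polynomially many calls.

Finally, in the binary case we determine the optimal number of calls, and we show that the passage from $Z$ to $\operatorname{conv}(Z)$ cannot be avoided.

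### 1.1 Main Results

Let $\mathcal X$ be a domain, let $[k]$ be the label set, and put $d=k(k-1)$. A hypothesis is a map $h:\mathcal X\to\Delta_k$, where $h(x)_i$ is the probability of predicting $i$. For a distribution $\mathcal D$ and a target $f$, its *error vector* in $[0,1]^d$ is
$$
\mathsf{errs}_{\mathcal D,f}(h)_{iy}=\mathbb E_{x\sim\mathcal D}\big[h(x)_i\,\mathbb I\{f(x)=y\}\big],\qquad i\ne y .
$$
For $k=2$ this is the pair $(\mathrm{FP},\mathrm{FN})$ of [1]. Inequalities between vectors, and sums of a vector and a scalar, are coordinate-wise.

**Definition 1 (Learners, following [1]).** Let $Z\subseteq[0,1]^d$ and $\mathcal F\subseteq[k]^{\mathcal X}$. An algorithm $\mathcal A$ is a *$(\delta_0,Z)$-learner* for $\mathcal F$ with sample complexity $m_0$ if the following holds for all $f\in\mathcal F$, $\mathcal D$ and $\epsilon>0$. Given $\epsilon$ and at least $m_0(\epsilon)$ i.i.d. labeled examples, with probability at least $1-\delta_0$ it returns $h$ such that
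$$
\mathsf{errs}_{\mathcal D,f}(h)\le z+\epsilon\quad\text{for some }z\in Z .
$$
A *$Z$-learner* also receives $\delta>0$, and meets this guarantee with probability at least $1-\delta$ on all samples of size at least some $m(\epsilon,\delta)$.

**Definition 2 (Amplifier).** An algorithm $B$ is a *$(k,\delta_0)$-amplifier* if, for every $Z$, every $\mathcal F$, and every $(\delta_0,Z)$-learner $\mathcal A$ for $\mathcal F$, the algorithm $B^{\mathcal A}$ is a $\operatorname{conv}(Z)$-learner for $\mathcal F$.

The amplifier knows $k,\delta_0,m_0$, but not $Z$ or $\mathcal F$. It may call $\mathcal A$ on any input, each call using fresh randomness. It may evaluate the returned hypotheses anywhere and output any hypothesis. We count the worst-case number of calls made before the output is produced. In the lower bounds $\mathcal X$ is countably infinite, and the amplifier's running time and sample complexity are unrestricted.

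**Theorem 3 (Amplification threshold).** *For every $k\ge2$, a $(k,\delta_0)$-amplifier exists if and only if $\delta_0<1/k$. If $\delta_0=1/k-\tau$ with $\tau>0$, there is one making $2^k\cdot\mathrm{poly}(k,1/\epsilon,1/\tau,\log(1/\delta))$ calls.*

The next theorem, our main lower bound, locates the point at which exponentially many calls become necessary.

**Theorem 4 (Efficiency threshold).**

1. *If $\delta_0=\frac1{k(k-1)}-\tau$ with $\tau>0$, there is a $(k,\delta_0)$-amplifier making $\lceil\ln(2/\delta)/(2\tau^2)\rceil$ calls.*
2. *Let $\eta\in(0,1]$, $k\ge600/\eta^2$ and $\delta_0\ge(1+\eta)/k^2$. For $\epsilon=k^{-53}$ and $\delta=1/(2k^2)$, every $(k,\delta_0)$-amplifier makes at least*
$$
k^{-53}\exp(\eta^2k/221)
$$
*calls. This holds even if $Z$ is promised to be the intersection of $[0,1]^d$ with a halfspace, and $m_0(\epsilon')=O(k^2\log k/\epsilon'^2)$.*

The hard instances are cost-sensitive learners in the sense of [2] whose cost matrix is unknown. We have not optimized the numerical constants. For fixed $\eta$, large $k$, and the values of $\epsilon,\delta$ above, the two theorems give:

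| Failure probability | Optimal number of calls |
|---|---|
| $\delta_0\le 1/k^2$ | $\mathrm{poly}(k)$ |
| $(1+\eta)/k^2\le\delta_0\le(1-\eta)/k$ | $2^{\Theta(k)}$ |
| $\delta_0\ge1/k$ | amplification is impossible |

For $k=2$, Theorem 4(1) already covers all $\delta_0<1/2$. Its other features are also optimal.

**Theorem 5 (The binary case).** *Let $k=2$.*

1. *If $\delta_0=1/2-\tau$ with $0<\tau\le1/4$, then for $\epsilon\le1/5$ every amplifier makes at least $\ln(1/(4\delta))/(16\tau^2)$ calls.*
2. *For no $\delta_0>0$ can Definition 2 be satisfied with $Z$ in place of $\operatorname{conv}(Z)$.*

**Technical challenges.** The error vectors of random guesses under a fixed distribution span only $k-1$ dimensions, where centerpoints have depth $1/k$. Our algorithm therefore partitions the domain until, after reweighting, the learner behaves like a random guess on each part. Any departure from this behavior is boosted into a rule that excludes a label, which refines the partition.

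The exponential lower bound must prevent such a reduction in dimension under every reweighting. We construct almost $k^2$ constraints of which any all-but-one can be met while revealing the target on an exponentially small part of the domain. Meeting all of them requires knowing the target on an inverse-polynomial part. The constraints come from a large space of matrices that are all far from having low rank.

### 1.2 Related Work

The closest result is the amplification theorem of [1], and our upper bounds build on its use of centerpoints [9]. Amplification by validation goes back to Haussler et al. [7]. Kamp et al. [8] amplify confidence by taking Radon points of hypotheses in a convex parameter space.

Cost-sensitive and multi-objective guarantees, binary and multiclass, are studied in [2], where the guarantee is known. Excluding labels one at a time with Hedge [6] is an idea of Brukhim et al. [3], also used in [2]. We apply it without any weak-learning assumption. Under the weak-learning condition of [3], the number of calls needed to boost accuracy is independent of $k$, in contrast with Theorem 4(2).

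As in Freund's lower bound for boosting [5], our hard learner has a random target built into it. Lemma 10 is a standard net argument from low-rank matrix recovery (see [4]), and Lemma 11 is a robust form of a counting argument of Odlyzko [10]. We prove both.

## 2 Preliminaries

A *list* is a nonempty subset of $[k]$, and a *die* is an element of $\Delta_k$. We identify vectors in $\mathbb R^d$ with $k\times k$ matrices with zero diagonal. Thus $\langle w,\mathsf{errs}(h)\rangle$ is the expected cost of $h$ when predicting $i$ on label $y$ costs $w_{iy}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Helly's theorem states that a finite family of convex sets in $\mathbb R^s$ has a common point whenever every subfamily of at most $s+1$ sets does. The first item below is the usual centerpoint theorem. The second saves one dimension by asking only for domination.

**Lemma 6 (Centerpoints).**

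1. *For any $p_1,\dots,p_n\in\Delta_k$, some die lies in $\operatorname{conv}\{p_s:s\in G\}$ for every $G\subseteq[n]$ that misses fewer than $n/k$ indices.*
2. *For any $z_1,\dots,z_n\in\mathbb R^d$, some point of their convex hull lies in $K_G=\operatorname{conv}\{z_s:s\in G\}-\mathbb R^d_{\ge0}$ for every $G\subseteq[n]$ that misses fewer than $n/d$ indices.*

*Proof.* In (1), any $k$ of the sets $G$ share an index, and $\Delta_k$ has dimension $k-1$, so Helly's theorem applies.

In (2), consider the sets $K_G$ together with $P=\operatorname{conv}\{z_1,\dots,z_n\}$, and take at most $d+1$ of them. If $P$ is not among them, they all contain the coordinate-wise minimum of $z_1,\dots,z_n$. Otherwise at most $d$ sets $G$ are involved. These share an index $s$, and $z_s$ is a common point. ∎

All our lower bounds use one no-free-lunch statement. Given a family $\mathcal L$ of lists, identify $\mathcal X$ with $\mathcal L\times\mathbb N$, and call $\{J\}\times\mathbb N$ the *cell* of $J$. A target $f$ is *admissible* if its values on the cell of $J$ lie in $J$. To *open* a cell is to learn $f$ on all of it.

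**Lemma 7 (Hidden labels).** *Let $w\in[0,1]^d$ satisfy $\frac1{|J|}\sum_{y\in J}w_{iy}\ge c$ for all $i\in[k]$ and $J\in\mathcal L$. Consider a randomized procedure that receives a labeled sample, adaptively opens at most $\alpha|\mathcal L|$ cells, and outputs $h$. For every $\zeta>0$ there are an admissible $f$ and distributions $\mathcal D_1,\mathcal D_2,\dots$ such that, for every $m$, given $m$ examples from $\mathcal D_m$,*
$$
\Pr\big[\langle w,\mathsf{errs}_{\mathcal D_m,f}(h)\rangle\ge c-\alpha-\zeta\big]\ge1-\zeta .
$$

The proof is in Appendix A.1.

## 3 Confidence Boosting

We say that a call to $\mathcal A$ *fails* if its output violates the guarantee in Definition 1. We begin with the amplifier that makes few calls. It is the procedure of [1], with Lemma 6(2) in place of the centerpoint theorem.

*Proof of Theorem 4(1).* Run $\mathcal A$ with accuracy $\epsilon/3$ on $n=\lceil\ln(2/\delta)/(2\tau^2)\rceil$ independent samples, obtaining $h_1,\dots,h_n$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the set $G$ of successful calls misses fewer than $n/d$ indices. From $O(\epsilon^{-2}\log(nd/\delta))$ further examples, compute estimates $\hat z_s$ of the vectors $\mathsf{errs}(h_s)$. With probability at least $1-\delta/2$, all their coordinates are within $\epsilon/3$ of the truth.

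Let $\sum_s\lambda_s\hat z_s$ be the point given by Lemma 6(2), and output $H=\sum_s\lambda_sh_s$. On the two events above, there are convex weights $\mu$ on $G$ and a point $z\in\operatorname{conv}(Z)$ with
$$
\mathsf{errs}(H)\le\sum_{s\in G}\mu_s\hat z_s+\frac\epsilon3\le\sum_{s\in G}\mu_s\,\mathsf{errs}(h_s)+\frac{2\epsilon}3\le z+\epsilon. \qquad∎
$$

For the rest of the section, let $\delta_0=1/k-\tau$ and $\epsilon,\delta\in(0,1)$, and set
$$
\gamma=\frac\epsilon5,\qquad T=\Big\lceil\frac{2k^2}{\gamma^2}\ln\frac k\gamma\Big\rceil,\qquad n=\Big\lceil\frac{1}{2\tau^2}\ln\frac{2^{k+1}T}{\delta}\Big\rceil .
$$
Algorithm 1 assigns to each list $J$ either a die or an *eliminator*, which is a map $\varphi_J:\mathcal X\to J$. A point $x$ starts at the list $[k]$. While its list $J$ has an eliminator, it moves to $J\setminus\{\varphi_J(x)\}$. The output $H(x)$ is the die at the list where it stops.

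> **Algorithm 1: Amplification by list refinement**
>
> **Input:** a sample $S$ of size $m$; oracle access to $\mathcal A$.
>
> For each list $J$, in order of decreasing size:
> 1. Let $S_J$ consist of the examples of $S$ that reach $J$ and whose label is in $J$.
> 2. If $J=\{y\}$, assign to $J$ the die that always predicts $y$.
> 3. Otherwise, if some $y\in J$ is not a label in $S_J$, assign the eliminator $\varphi_J\equiv y$.
> 4. Otherwise, assign the output of Algorithm 2 on $(J,S_J)$. If it is a die, round it to a die with entries in $\lceil1/\gamma\rceil^{-1}\mathbb Z$, changing each entry by at most $\gamma$.
>
> **Return** $H$.

> **Algorithm 2: Finding a die or an eliminator**
>
> **Input:** a list $J$; a sample $S_J$ with label frequencies $q$ of support $J$.
>
> For $t=1,\dots,T$:
> 1. Let $D_t$ be the distribution on $S_J$ with label marginal $q$ in which, within each label $y$, the example $x$ has weight proportional to $\exp\big(\frac{2\gamma}{k}\sum_{s<t}\pi_s(x)_y\big)$.
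> 2. Call $\mathcal A$ with accuracy $\gamma$ on $n$ independent samples of size $m_0(\gamma)$ from $D_t$.
> 3. For each returned $h$, compute $M_{iy}(h)=\mathbb E_{D_t}[h(x)_i\mid f(x)=y]$, then $a_i(h)=\min_{y\in J}M_{iy}(h)$ and $o(h)=\sum_ia_i(h)$.
> 4. If all $n$ hypotheses have $o(h)\ge1-\gamma$, form the dice $p(h)=a(h)+(1-o(h))/k$ and **return** their centerpoint from Lemma 6(1).
> 5. Otherwise select $h$ with $o(h)<1-\gamma$, and choose $\psi_t(i)\in\arg\min_{y\in J}M_{iy}(h)$ for each $i$. For $y\in J$, put $\pi_t(x)_y=\sum_{i:\psi_t(i)=y}h(x)_i$ and $\theta_{t,y}=\mathbb E_{D_t}[\pi_t(x)_y\mid f(x)=y]$.
>
> Put $\Theta_y=\lceil\sum_t\theta_{t,y}\rceil$ and $F(x,y)=\sum_t\pi_t(x)_y-\Theta_y$.
>
> **Return** $\varphi_J(x)=\arg\max_{y\in J}F(x,y)$, breaking ties by the smallest label.

The quantity $o(h)\in[0,1]$ is the overlap (Doeblin's coefficient) of the prediction distributions of $h$ on the different labels. It equals $1$ exactly when the prediction is independent of the label.

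**Lemma 8.** *Suppose that in every round of Algorithm 2 fewer than $n/k$ calls fail.*

1. *If it returns a die $p$, then some $z\in\operatorname{conv}(Z)$ satisfies $p_iq_y\le z_{iy}+2\gamma$ for all $i\ne y$.*
2. *If it returns an eliminator, then $\varphi_J(x)=f(x)$ on at most a $\gamma/k$ fraction of $S_J$.*

*Proof.* (1) In the last round $t$, each hypothesis satisfies $p(h)_i\le M_{iy}(h)+\gamma$ for all $y\in J$. Hence
$$
p(h)_i\,q_y\le\mathsf{errs}_{D_t,f}(h)_{iy}+\gamma\qquad\text{for all }i\neq y.
$$
By Lemma 6(1), $p$ is a convex combination of the dice of the successful calls. Averaging their guarantees with the same weights proves the claim.

(2) In every round $\sum_{y\in J}\theta_{t,y}=o(h)<1-\gamma$, whereas $\sum_{y\in J}\pi_t(x)_y=1$ for every $x$. Therefore $\sum_{y\in J}F(x,y)\ge\gamma T-k\ge\gamma T/2$, and so
$$
F(x,\varphi_J(x))\ge\frac{\gamma T}{2k}\qquad\text{for every }x. \tag{1}
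$$
Fix $y\in J$, let $x$ be uniform among the examples of $S_J$ with label $y$, and write $\nu=2\gamma/k$. Telescoping the normalizing constants of the weights and applying Hoeffding's lemma gives
$$
\mathbb E\, e^{\nu\sum_t\pi_t(x)_y}=\prod_{t=1}^T\mathbb E_{D_t}\big[e^{\nu\pi_t(x)_y}\,\big|\,f(x)=y\big]\le e^{\nu\Theta_y+T\nu^2/8}.
$$
By (1) and Markov's inequality,
$$
\Pr[\varphi_J(x)=y]\le\exp\Big(-\frac{\nu\gamma T}{2k}+\frac{T\nu^2}8\Big)=\exp\Big(-\frac{T\gamma^2}{2k^2}\Big)\le\frac\gamma k. \qquad∎
$$

**Lemma 9.** *With probability at least $1-\delta/2$, the empirical error vector of $H$ on $S$ is at most $z+4\gamma$ for some $z\in\operatorname{conv}(Z)$.*

*Proof.* Given the past, the calls of a round fail independently, each with probability at most $1/k-\tau$. There are at most $2^kT$ rounds. So the hypothesis of Lemma 8 holds throughout, except with probability $2^kTe^{-2n\tau^2}\le\delta/2$.

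Call an example *lost* if its label is eliminated at some point. For lists of a given size, the sets $S_J$ are disjoint. By Lemma 8(2), each size loses at most $\gamma m/k$ examples, so at most $\gamma m$ are lost in total.

The other examples are partitioned by the sets $S_J$ of the lists that have dice. On each nonempty such set, the error vector of $H$ is at most $z_J+3\gamma$ for some $z_J\in\operatorname{conv}(Z)$. For $|J|\ge2$ this follows from Lemma 8(1) and the rounding, and for $|J|=1$ the error is zero. On the lost examples it is at most $z_0+1$, for any $z_0\in Z$. Averaging over these parts proves the claim. ∎

Algorithm 1 makes at most $2^kTn$ calls. A compression argument, given in Appendix A.2, transfers Lemma 9 to $\mathcal D$ at the cost of one more $\gamma$. This proves the positive part of Theorem 3.

## 4 Lower Bounds

### 4.1 No Amplification at $1/k$

*Proof of the negative part of Theorem 3.* Let $\mathcal F=[k]^{\mathcal X}$. Let $\mathcal A$ ignore its input, draw a uniform label, and return the constant hypothesis with that label. For every $j\in[k]$, it is a $(1/k,Z_j)$-learner for the convex set
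$$
Z_j=\{z\in[0,1]^d:z_{jy}=0\text{ for all }y\ne j\}. \tag{2}
$$
Suppose $B$ is an amplifier for some $\delta_0\ge1/k$. Then the single algorithm $B^{\mathcal A}$ is a $Z_j$-learner for every $j$. Take $\epsilon=1/(4d)$ and $\delta=1/(2k)$. On large enough samples, with probability at least $1/2$ all $k$ guarantees hold, and then the total error is at most $1/4$. This contradicts Lemma 7 with $\mathcal L=\{[k]\}$, the zero-one cost, $c=1/2$, $\alpha=0$ and $\zeta=1/8$. ∎

Theorem 5 is proved by related arguments in Appendix A.3.

### 4.2 An Exponential Lower Bound

We now prove Theorem 4(2). Set
$$
b=\lceil16/\eta\rceil,\qquad g=\lfloor k/b\rfloor,\qquad r=\lfloor\eta k/12\rfloor,\qquad c=1-1/g,\qquad \xi=k^{-50}.
$$
Since $k\ge600/\eta^2$, we have $b\le17/\eta$, $g\ge2$, $r\ge\eta k/13$, and hence $r/b\ge\eta^2k/221$.

Split the first $gb$ labels into $g$ *blocks* of size $b$, and call the other labels *spare*. Let $\mathcal L$ consist of the $b^g$ lists made of exactly one label from each block. Let $w_{iy}=0$ if $i=y$ or if $i,y$ share a block, and $w_{iy}=1$ otherwise. Then $w$ and $c$ satisfy the hypothesis of Lemma 7.

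The idea is that, although a cost below $c$ is hard to obtain under $w$, it is easy to obtain under many perturbations of $w$.

**The perturbations.** We need a large space of matrices that are far from low rank. The following lemma is proved in Appendix A.3.

**Lemma 10.** *For $k\ge6$ and $1\le r\le k$, there is a subspace $K\subseteq\mathbb R^{k\times k}$ of codimension at most $3rk$ such that $\|u-\Pi u\|>k^{-20}\|u\|$ for every nonzero $u\in K$ and every orthogonal projection $\Pi$ of rank at most $r$.*

Let $\mathcal M$ be the space of matrices that vanish on spare rows, spare columns and the $g$ diagonal $b\times b$ blocks, and whose other $b\times b$ blocks have zero row sums and zero column sums. Put $U=\mathcal M\cap K$. Then
$$
\dim U\ge g(g-1)(b-1)^2-3rk\ge k^2\Big(1-\frac{4b}k-\frac2b-\frac{3r}k\Big)\ge k^2\Big(1-\frac\eta2\Big)\ge\frac{k^2}{1+\eta}. \tag{3}
$$
Write $\mathbf 1_J$ for the indicator vector of $J$. A nonzero $u\in U$ *exposes* $J\in\mathcal L$ if $\|u\mathbf 1_J\|\le\frac12k^{-21}\|u\|$.

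**Lemma 11 (Few lists are exposed).** *Every nonzero $u\in U$ exposes at most $e^{-r/b}|\mathcal L|$ lists.*

*Proof.* Assume $\|u\|=1$, and fix a base label in each block. For a non-spare label $y$, let $v_y$ be column $y$ of $u$ minus the column of its base label. The columns in a block sum to zero, so column $y$ equals $v_y$ minus the average of the $v_{y'}$ over its block.

If all the $v_y$ were within $k^{-21}$ of a subspace of dimension at most $r$, every column would be within $2k^{-21}$ of it. Since $2\sqrt k\,k^{-21}\le k^{-20}$, this would contradict Lemma 10. We can therefore greedily select $r$ labels such that each selected $v_y$ is at distance more than $k^{-21}$ from the span of the earlier ones. No base label is selected, because its vector is zero.

For $J\in\mathcal L$, obtain $J^\circ$ by replacing each selected label of $J$ with its base label. Suppose $J_1\ne J_2$ and $J_1^\circ=J_2^\circ$. Then $u\mathbf 1_{J_1}-u\mathbf 1_{J_2}$ is a combination of the selected vectors with coefficients in $\{-1,0,1\}$, not all zero. Considering its last nonzero coefficient shows that its norm exceeds $k^{-21}$. Thus $J_1$ and $J_2$ are not both exposed.

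So the map $J\mapsto J^\circ$ is injective on exposed lists. If block $a$ contains $r_a$ selected labels, the range of this map has size $\prod_a(b-r_a)\le b^ge^{-r/b}$. ∎

**Lemma 12 (The other lists have good dice).** *Let $u\in U$ satisfy $k^{-2}\le\|u\|\le1$, and suppose $u$ does not expose $J$. Then there is a die $p$ with*
$$
\sum_ip_i(w+u)_{iy}\le c-2\xi\qquad\text{for every }y\in J.
$$

*Proof.* Put $v=u\mathbf 1_J/g$. Since $2g\le k$, we have $k^{-24}\le\|v\|\le1$. The coordinates of $v$ sum to zero on each block. Let $y_a$ be the label of $J$ in block $a$, and define
$$
t_a=\frac{\|v\|^2-(v^{\top}u)_{y_a}}{2k},\qquad p_i=\frac1{gb}-\frac{v_i}{2k}+\frac{t_a}b\quad\text{for $i$ in block $a$},
$$
with $p_i=0$ on spare labels.

We have $\sum_at_a=0$ because $v^\top u\mathbf 1_J=g\|v\|^2$, so the $p_i$ sum to $1$. They are nonnegative because $|v_i|\le1$, $|t_a|\le1/k$, $b\ge2$ and $gb\le k$. Block $a$ has mass $1/g+t_a$ under $p$, and each column of $u$ sums to zero on each block. Hence
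$$
\sum_ip_i(w+u)_{iy_a}=(c-t_a)-\frac{(v^\top u)_{y_a}}{2k}=c-\frac{\|v\|^2}{2k}\le c-2\xi. \qquad∎
$$

Let $\mathcal N$ be a $\xi$-net of $\{u\in U:k^{-2}\le\|u\|\le1\}$, contained in that set and of size at most $(3/\xi)^{k^2}$. For an admissible $f$ and $u\in\mathcal N$, define a hypothesis $h_u$ as follows. On the cells that $u$ exposes, it predicts $f$. On every other cell, it uses the die of Lemma 12. Its expected $(w+u)$-cost is at most $c-2\xi$ at every point, so
$$
\langle w+u,\mathsf{errs}_{\mathcal D,f}(h_u)\rangle\le c-2\xi\qquad\text{for every }\mathcal D. \tag{4}
$$

**The guarantees.** Let $\ell=\dim U+1\le k^2$. Let $u_1,\dots,u_\ell\in U$ be unit vectors forming a regular simplex, so that $\sum_ju_j=0$ and $\langle u_i,u_j\rangle=-1/(\ell-1)$ for $i\ne j$. Define
$$
Z_j=\{z\in[0,1]^d:\langle w+u_j,z\rangle\le c-\xi\}.
$$
Each $u_j$ vanishes wherever $w$ does, so $w+u_j$ has entries in $[0,2]$.

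**Lemma 13 (The hard learner).** *For every admissible $f$ there is an algorithm $\mathcal A_f$ that is a $((1+\eta)/k^2,Z_i)$-learner for $\{f\}$ for all $i\in[\ell]$ simultaneously. Its sample complexity $m_0(\epsilon')=O(k^2\log k/\epsilon'^2)$ does not depend on $f$. A procedure that does not know $f$ can simulate any call to $\mathcal A_f$ by opening at most $k^2e^{-r/b}|\mathcal L|$ cells.*

*Proof.* If some input label lies outside the list of its cell, $\mathcal A_f$ returns a fixed constant hypothesis. Otherwise it computes the empirical error vector $\hat e_u$ of each $h_u$, counting the examples in cells exposed by $u$ as correctly classified. This needs no access to $f$. The pointwise argument for (4) gives $\langle w+u,\hat e_u\rangle\le c-2\xi$.

The algorithm next draws $j\in[\ell]$ uniformly. Consider any convex combination $u'$ of $\{u_i:i\ne j\}$. It satisfies $\langle u',u_j\rangle=-1/(\ell-1)$, and hence $k^{-2}\le\|u'\|\le1$. Take $u\in\mathcal N$ within $\xi$ of $u'$. Since $\|\hat e_u\|\le1$,
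$$
\langle w+u',\hat e_u\rangle\le c-\xi .
$$
By the minimax theorem, some convex combination of the vectors $\hat e_u$ lies in $\bigcap_{i\ne j}Z_i$. By Carathéodory's theorem, it can be chosen with at most $d+1\le k^2$ terms. The algorithm returns the corresponding mixture of the $h_u$.

The mixture weights are computed without access to $f$. The mixture itself depends on $f$ only in the cells exposed by its at most $k^2$ components. Lemma 11 now gives the simulation claim.

Finally, fix $i$ and a correctly labeled i.i.d. sample. By Hoeffding's inequality and a union bound over $\mathcal N$, a sample of size $O(k^2\log k/\epsilon'^2)$ makes all coordinates of all $\hat e_u$ accurate to $\epsilon'$, except with probability $1/\ell^2$. If this holds and $j\ne i$, the output meets the guarantee $Z_i$. By (3), the failure probability is at most
$$
\frac1\ell+\frac1{\ell^2}\le\frac1{\dim U}\le\frac{1+\eta}{k^2}. \qquad∎
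$$

*Proof of Theorem 4(2).* Let $B$ be an amplifier that makes at most $Q$ calls when $\epsilon=k^{-53}$ and $\delta=1/(2k^2)$. For each admissible $f$, the algorithm $B^{\mathcal A_f}$ is a $Z_j$-learner for $\{f\}$ for every $j$. So, for all large enough samples and every distribution, with probability at least $1-\ell\delta\ge1/2$ its output $H$ satisfies
$$
\langle w+u_j,\mathsf{errs}(H)\rangle\le c-\xi+2k^2\epsilon\le c-\tfrac34\xi\qquad\text{for all }j.
$$
Averaging over $j$ cancels the perturbations and gives
$$
\langle w,\mathsf{errs}(H)\rangle\le c-\tfrac34\xi. \tag{5}
$$

On the other hand, by Lemma 13, one procedure simulates $B^{\mathcal A_f}$ for all $f$ while opening at most a fraction $\alpha=Qk^2e^{-r/b}$ of the cells. Apply Lemma 7 with $\zeta=\xi/4$. For some $f$ and every sample size, there is a distribution under which
$$
\langle w,\mathsf{errs}(H)\rangle\ge c-\alpha-\xi/4
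$$
with probability greater than $1/2$. Together with (5), this forces $\alpha\ge\xi/2$. Therefore
$$
Q\ge\frac{\xi}{2k^2}\,e^{r/b}\ge k^{-53}\exp(\eta^2k/221). \qquad∎
$$

**Discussion.** Taking $\eta=k^{-1/3}$ gives a superpolynomial lower bound at $\delta_0=(1+o(1))/k^2$. At $\delta_0=1/k^2$, Theorem 4(1) uses only $O(k^6\log(2/\delta))$ calls. We have not determined the width of this transition, or the best base of the exponential between the two thresholds.

## A Technical Claims

### A.1 Hidden Labels

*Proof of Lemma 7.* Draw the values $f(J,t)$ independently and uniformly from $J$. Let $\mathcal D_m$ be uniform on $\mathcal L\times[N_m]$, where $N_m$ is so large that
$$
m/N_m\le\zeta/2\qquad\text{and}\qquad e^{-\zeta^2N_m/2}\le\zeta2^{-m}.
$$

Condition on the sample, the procedure's randomness, and the contents of the opened cells. This determines $h$. Every decision to open a cell depended only on labels already seen, so the unseen labels remain independent and uniform on their lists.

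The unseen points have mass at least $1-\alpha-\zeta/2$. Since $c\le1$, their contribution to the $w$-cost of $h$ has conditional mean at least $c-\alpha-\zeta/2$. This contribution is a sum of at most $|\mathcal L|N_m$ independent terms, each in $[0,1/(|\mathcal L|N_m)]$. By Hoeffding's inequality, it falls below $c-\alpha-\zeta$ with probability at most $\zeta2^{-m}$. The other points contribute a nonnegative amount.

Summing over $m\ge1$ and averaging over $f$, we find one admissible $f$ for which these failure probabilities sum to at most $\zeta$. ∎

### A.2 Missing Proofs of Section 3

*Proof of the positive part of Theorem 3.* Draw in advance, independently of $S$, the random seeds of $\mathcal A$ for all of the at most $2^kTn$ possible calls. Given these seeds and $S$, the hypothesis $H$ is determined by a description with two parts:

- The indices of the examples given to the calls selected in step 5 of Algorithm 2. There are at most $\kappa=2^kTm_0(\gamma)$ of them.
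- For each list, either its rounded die, or its constant eliminator, or the positions of the selected calls together with the maps $\psi_t$ and the integers $\Theta_y\in\{0,\dots,T\}$.

The second part has at most $L$ possible values, where $\ln L=2^k\,\mathrm{poly}(k,T,\log n)$.

For a fixed description, the resulting hypothesis depends only on the indexed examples, and is independent of the others. Assume $m\ge2\kappa/\gamma$. Dropping the indexed examples then changes each empirical error by at most $\gamma/2$. Apply Hoeffding's inequality to the remaining examples, and take a union bound over descriptions and coordinates. Except with probability
$$
2dL(m+1)^\kappa\exp\big(-(m-\kappa)\gamma^2/2\big),
$$
every coordinate of the true error vector of $H$ is within $\gamma$ of its empirical value.

This probability is at most $\delta/2$ for all $m$ above a threshold of order
$$
\gamma^{-2}\big(\kappa\log(\kappa/\gamma)+\log(dL/\delta)\big).
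$$
Combining with Lemma 9, with probability at least $1-\delta$ we have $\mathsf{errs}_{\mathcal D,f}(H)\le z+5\gamma=z+\epsilon$ for some $z\in\operatorname{conv}(Z)$. ∎

### A.3 Missing Proofs of Section 4

*Proof of Lemma 10.* Put $\sigma=k^{-20}$, and let $G_1,\dots,G_{3rk}$ be independent $k\times k$ matrices with i.i.d. standard Gaussian entries. We have $\mathbb E\sum_s\|G_s\|^2\le3k^4$. So all of them have norm at most $k^3$, except with probability $3/k^2\le1/12$.

Let $\mathcal G$ be the set of products $PR^\top$, where $P$ and $R$ are $k\times r$ matrices with entries in $[-1,1]\cap\sigma\mathbb Z$. Then $|\mathcal G|\le(3/\sigma)^{2rk}$. If $\|Y\|\ge1/2$, the density of $\langle G_s,Y\rangle$ is at most $1$. Hence the probability that some $Y\in\mathcal G$ with $\|Y\|\ge1/2$ satisfies $|\langle G_s,Y\rangle|\le3k^5\sigma$ for every $s$ is at most
$$
(3/\sigma)^{2rk}(6k^5\sigma)^{3rk}=(1944\,k^{-5})^{rk}\le1/4 .
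$$
Fix matrices $G_s$ of norm at most $k^3$ for which no such $Y$ exists, and let $K$ be their orthogonal complement.

Suppose that $u\in K$, $\|u\|=1$ and $\|u-\Pi u\|\le\sigma$. Let the columns of $P$ be an orthonormal basis of the range of $\Pi$, padded with zero columns, and put $R=u^\top P$. Then $\Pi u=PR^\top$, and all entries of $P$ and $R$ lie in $[-1,1]$. Rounding them to $\sigma\mathbb Z$ changes each entry of the product by at most $2r\sigma$. This gives $Y\in\mathcal G$ with $\|u-Y\|\le3k^2\sigma$. But then $\|Y\|\ge1/2$ and
$$
|\langle G_s,Y\rangle|=|\langle G_s,Y-u\rangle|\le3k^5\sigma\qquad\text{for every }s,
$$
a contradiction. ∎

*Proof of Theorem 5(1).* Let $\mathcal F=[2]^{\mathcal X}$. For $j\in\{1,2\}$, let $\mathcal A_j$ return the constant hypothesis $j$ with probability $1/2-\tau$, and the other constant hypothesis otherwise. It is a $(\delta_0,Z_j)$-learner for the set in (2).

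Let $B$ make at most $Q$ calls. Apply Lemma 7 to $B^{\mathcal A_2}$ with $\mathcal L=\{[2]\}$, the zero-one cost, $c=1/2$, $\alpha=0$ and $\zeta<1/10$. Use the resulting $f$ and $\mathcal D_m$, with $m$ large enough for the guarantees of both $B^{\mathcal A_1}$ and $B^{\mathcal A_2}$.

Let $P_j$ be the law of the run of $B^{\mathcal A_j}$, and let $E$ be the event $\mathsf{errs}(H)_{12}\le\epsilon$. Then $P_1(E^c)\le\delta$. Under $P_2$, except with probability $\delta+\zeta$, we have $\mathsf{errs}(H)_{21}\le\epsilon$ and total error greater than $2/5\ge2\epsilon$. Thus $P_2(E)\le\delta+\zeta$.

The two runs differ only in the bias of at most $Q$ coins, so
$$
\mathrm{KL}(P_1\|P_2)\le Q\cdot2\tau\ln\frac{1+2\tau}{1-2\tau}\le16\tau^2Q .
$$
The Bretagnolle–Huber inequality, $P_1(E^c)+P_2(E)\ge\frac12e^{-\mathrm{KL}(P_1\|P_2)}$, gives $2\delta+\zeta\ge\frac12e^{-16\tau^2Q}$. Letting $\zeta\to0$ proves the claim. ∎

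*Proof of Theorem 5(2).* Write error vectors as $(e_1,e_2)=(\mathrm{FP},\mathrm{FN})$. Fix an integer $n\ge21/\delta_0$, and for $j=0,\dots,n$ put
$$
Z_j=\Big\{e\in[0,1]^2:\ e_1\le\frac{j-2}{2n}\ \text{ or }\ e_2\le\frac{n-j-2}{2n}\Big\}.
$$
The learner $\mathcal A$ estimates the probability $q$ of a positive label to within $1/n$, with failure probability at most $1/n$. If the estimate is at least $3/n$ away from $1/2$, it predicts the majority label. Otherwise it draws $p$ uniformly from $[0,1]$ and returns the random guess that predicts positive with probability $p$.

Suppose the estimate is accurate. In the first case the total error is at most $1/2-2/n$, so the error vector lies in every $Z_j$. In the second case $|q-1/2|\le4/n$. The error vector $(p(1-q),(1-p)q)$ can then lie outside $Z_j$ only if $|p-j/n|<10/n$. So $\mathcal A$ is a $(21/n,Z_j)$-learner for the class of all functions, for every $j$.

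Suppose $B^{\mathcal A}$ were a $Z_j$-learner for every $j$. Take $\epsilon=1/(2n)$ and $\delta=1/(2n+2)$. On large samples, with probability at least $1/2$ its error vector satisfies
$$
e_1\le\frac{j-1}{2n}\quad\text{or}\quad e_2\le\frac{n-j-1}{2n}\qquad\text{for every }j.
$$
Take the largest $j\in\{0,\dots,n\}$ with $e_1>(j-1)/(2n)$, noting that $j=0$ qualifies. Then $e_2\le(n-j-1)/(2n)$, which forces $j<n$. By maximality, $e_1\le j/(2n)$. The total error is therefore at most $1/2-1/(2n)$. This contradicts Lemma 7 with $\mathcal L=\{[2]\}$, the zero-one cost, $c=1/2$, $\alpha=0$ and $\zeta=1/(4n)$. ∎
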